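# Tree Block Updates for MAP in Logarithmic Time per Exchanged Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block coordinate descent on spanning trees is a standard way to decrease the dual LP bound on the MAP value. For a pairwise model with $n$ variables and $k$ labels, each update costs $O(nk^2)$ operations. We show how far this can be reduced when consecutive trees differ in at most $s$ edges. After preprocessing, the max-product tree update of Sontag and Jaakkola can be carried out in $O(sk^3\log(1+n/(sk)))$ arithmetic operations, with the same iterates represented implicitly. For fixed $s$ and $k$ this is logarithmic in $n$, whereas storing the messages explicitly requires linear time in the worst case. We prove a lower bound that matches in all three parameters for straight-line max-plus programs, and an $\Omega(\log n)$ lower bound for arbitrary online algorithms with logarithmic word size. The lower bounds hold for every choice of block minimizers. Finally, we give an exact update for a spanning tree plus one edge that takes $O(k^3\log n)$ operations.

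## 1 Introduction

Many tasks in vision, coding and computational biology require the most probable (MAP) assignment of a graphical model. The problem is NP-hard, and large instances are commonly approached through a linear programming (LP) relaxation. Its dual gives an upper bound on the MAP value, which can be decreased by optimizing one block of dual variables at a time.

Early algorithms used blocks attached to a single node or edge (Kolmogorov, 2006; Werner, 2007; Globerson & Jaakkola, 2008). Sontag & Jaakkola (2009) showed that the block of an entire spanning tree can be optimized exactly in $O(nk^2)$ operations, for $n$ variables with $k$ labels. Later work improved the choice of the tree (Tarlow *et al.*, 2011) and of the block minimizer (Tourani *et al.*, 2020). In all of these methods an update takes time at least proportional to the size of its block.

In this paper, we show that the cost is governed mainly by how much the block *changes*. If each tree is obtained from the previous one by exchanging at most $s$ edges, then after preprocessing an update takes $O(C)$ arithmetic operations, where

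$$C=sk^3\log\Big(1+\frac{n}{sk}\Big). \tag{1}$$

The iterates are those of Sontag and Jaakkola's max-product update, up to additive constants. Any schedule of edge blocks can thus be enlarged to a schedule of spanning tree blocks, by exchanging each scheduled edge into the current tree. Each step then costs $O(k^3\log n)$ in place of $O(k^2)$. As far as we know, no exact spanning tree update with sublinear cost was previously available.

Logarithmic-time inference in a changing tree is well known (Delcher *et al.*, 1996; Sümer *et al.*, 2011a). It has been applied to subgradient steps, which often alter few potentials (Sümer *et al.*, 2011b). An exact block update does not have this sparsity: we give a schedule with $s=1$ on which every choice of minimizers alters $\Omega(n)$ messages per update on average. The speedup comes from never storing the messages on the current tree.

We then show that Eq. (1) cannot be improved by any straight-line program that combines potentials using maxima and sums. This holds on a graph of degree three, with the schedule known in advance and with free preprocessing of the first tree. In this model, the original $O(nk^2)$ bound is optimal precisely when $s=\Omega(n/k)$. Finally, the factor $\log n$ is necessary for arbitrary online algorithms with logarithmic word size, already for $k=2$ and $s=1$. All of our results concern the cost of an update, not the number of updates needed to converge.

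## 2 MAP and Tree Blocks

Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes, with labels $x_i\in\{0,\dots,k-1\}$ and $k\ge2$. The MAP problem is to maximize $\theta(\mathbf x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)$. The dual of the pairwise LP relaxation has two *messages*, $\delta_{ji}(x_i)$ and $\delta_{ij}(x_j)$, on each edge. They define

$$f_i=\sum_{j:\,ij\in E}\delta_{ji},\qquad f_{ij}=\theta_{ij}-\delta_{ji}-\delta_{ij},$$

and the objective to be minimized is

$$J(\delta)=\sum_i\max_{x_i}f_i(x_i)+\sum_{ij\in E}\max_{x_i,x_j}f_{ij}(x_i,x_j).$$

Adding a constant to a message does not affect $J$. We identify messages that differ by a constant, and store them *normalized*, with $\delta_{ji}(0)=0$.

Given a spanning tree $T$, call a message *inner* if its edge is in $T$ and *outer* otherwise. Let $h_i$ be the sum of the outer messages $\delta_{ji}$ at node $i$. The *tree model* is

$$\theta^T(\mathbf x)=\sum_i f_i+\sum_{ij\in T}f_{ij}=\sum_i h_i(x_i)+\sum_{ij\in T}\theta_{ij}(x_i,x_j). \tag{2}$$

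An *update* on $T$ minimizes $J$ over the inner messages. By Proposition 4.1 of Sontag & Jaakkola (2009), the minimum is $\Phi+\Psi$, where

$$\Phi=\max_{\mathbf x}\theta^T(\mathbf x),\qquad \Psi=\sum_{ij\notin T}\max_{x_i,x_j}f_{ij}(x_i,x_j). \tag{3}$$

After an update, the maxima of the terms $f_i$ and $f_{ij}$ in Eq. (2) therefore add up to $\Phi$. It follows that every maximizer of $\theta^T$ maximizes each of these terms.

An *$s$-schedule* is a sequence of spanning trees $T_0,\dots,T_R$ with $|T_t\setminus T_{t-1}|\le s$. A *run* starts at $\delta=0$ and updates these trees in order, using any block minimizers. We write $\Phi_t$ for the value of $\Phi$ at update $t$. The update on $T_0$ counts as preprocessing.

## 3 Implicit Tree Block Updates

In this section we show how to carry out a run while storing only its outer messages. The network simplex method similarly lets the variables outside a spanning tree determine those inside it, and has been accelerated with dynamic trees (Goldberg *et al.*, 1991).

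Let $m_{j\to i}$ be the log-domain max-product messages for the right-hand side of Eq. (2). The max-marginals of $\theta^T$ are

$$M_i=h_i+\sum_{j:\,ij\in T}m_{j\to i},\qquad M_{ij}=\theta_{ij}+(M_i-m_{j\to i})+(M_j-m_{i\to j}).$$

Fix node weights $\rho_i\ge0$ that sum to one. For $ij\in T$, let $\rho_{ji}$ be the total weight on $j$'s side of the edge, so that $\rho_{ij}+\rho_{ji}=1$. The *max-product update* sets

$$f_i=\rho_iM_i,\qquad f_{ij}=M_{ij}-\rho_{ij}M_i-\rho_{ji}M_j\quad(ij\in T). \tag{4}$$

For $\rho_i=1/n$, this is the algorithm in Figure 1 of Sontag & Jaakkola (2009), up to additive constants.

**Lemma 3.1.** *Eq. (4) is a block minimizer, and its inner messages are*

$$\delta_{ji}(x_i)=m_{j\to i}(x_i)-\rho_{ji}M_i(x_i). \tag{5}$$

*In particular, they do not depend on the previous inner messages.*

*Proof.* The weights $\rho_{ji}$ of the branches at $i$ sum to $1-\rho_i$. Eq. (5) therefore gives $f_i=M_i-(1-\rho_i)M_i=\rho_iM_i$. It also gives

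$$f_{ij}=(M_{ij}-M_i-M_j)+\rho_{ji}M_i+\rho_{ij}M_j,$$

which agrees with Eq. (4). An edge term determines its two messages up to constants.

Since $M_{ij}\le\min(M_i,M_j)$, each edge term in Eq. (4) is at most zero. The node maxima sum to $\Phi$, so the value in Eq. (3) is attained. □

To move to the next tree, it is thus enough to evaluate Eq. (5) on the edges that leave. The tree model then changes only on the exchanged edges and at their endpoints.

**Theorem 3.2.** *Fix $1\le s\le n$. After $O(|E|k^2+nk^3\log n)$ preprocessing, the max-product updates along any $s$-schedule, presented online as lists of exchanged edges, take $O(C)$ arithmetic and pointer operations each, in the worst case. Each update reports $\Phi$ and $J$. Any $s$ messages of the current iterate can be retrieved within the same bound.*

We use the top trees of Alstrup *et al.* (2005, Theorems 1 and 15). A top tree represents a tree as a binary hierarchy of clusters, each with at most two boundary nodes. Edges can be linked and cut, up to two nodes can be *exposed* as the boundary of the root cluster, and the median of three nodes can be found. On trees with at most $z$ nodes, each operation takes $O(\log z)$ pointer operations and cluster creations, joins and splits.

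A single top tree would give $O(sk^3\log n)$. To obtain Eq. (1), we use top trees only inside the pieces of a restricted partition (Frederickson, 1997), and use ordinary max-product between pieces.

*Proof.* If $n<sk$, then $nk^2=O(C)$ and we run max-product from scratch. Otherwise, put $z=1+\lceil n/(sk)\rceil\le n$.

**Representation.** Replace each node $i$ of $T$ by a path of copies: a head, followed by one copy for each incident tree edge. The head carries $h_i$ and $\rho_i$. Consecutive copies are joined by the potential that is $0$ on equal labels and $-\infty$ otherwise. The resulting tree $H$ has $3n-2$ nodes and maximum degree at most three. An exchange in $T$ makes $O(1)$ changes to $H$.

Partition the nodes of $H$ into connected *pieces* of at most $z$ nodes. Each piece must be a single node or have at most two edges to other pieces, called its *exits*. There are always at least two pieces, and contracting them gives the *quotient tree*.

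Each piece has a top tree. A cluster stores the maximum of the sum of its edge potentials and non-boundary node potentials, as a table over its boundary labels. It also stores the number and total weight of its non-boundary nodes. A join involves at most three boundary nodes and costs $O(k^3)$. Every top tree operation therefore costs $O(k^3\log z)$.

Exposing the inner endpoints of a piece's exits summarizes the piece by a table on at most two variables. With $q$ pieces, two passes over the quotient tree cost $O(qk^2)$. They give $\Phi$, the max-product messages and side weights on all edges between pieces, and the max-marginals at all single-node pieces.

**Isolating a node.** To make a node $v$ a piece by itself, cut the edges at $v$ inside its piece $P$. If $P$ had one exit, each remaining component has at most two.

If $P$ had two exits, with inner endpoints $a$ and $b$, first cut the edges of $P$ at the median $c$ of $v,a,b$. Each component of $P-c$ has one edge to $c$ and at most one old exit. If $v\ne c$, the component containing $v$ has no old exit, so the previous case applies to it. Isolation thus takes $O(1)$ top tree operations and creates $O(1)$ pieces.

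**Merging pieces.** Two adjacent pieces can be merged if their union has at most $z$ nodes and at most two exits. We claim that a merge is possible whenever $q>36n/z$.

Let $q_3$ count the pieces of degree three in the quotient tree. Let $g$ count its edges whose endpoint degrees sum to at most four. These include all edges at its $q_3+2$ leaves and all edges that avoid pieces of degree three. Hence $g\ge q_3+1$ and $g\ge q-1-3q_3$, which together give $4g>q$.

If no merge is possible, each of these $g$ edges joins two pieces of total size greater than $z$. A piece is counted at most three times, so $gz<9n$ and $q<36n/z$. This proves the claim.

**Updates.** Preprocessing starts from single nodes, merges until $q\le36n/z$, and evaluates $\Phi$ and $\Psi$. Each update then follows Figure 1. By Lemma 3.1 and induction, the stored outer messages are those of the max-product run. Step 3 only edits single-node pieces and edges between them, so all other pieces and their tables remain valid.

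Steps 1 and 3 create $O(s)$ pieces, so Step 4 makes $O(s)$ merges. These are found with one scan of the quotient tree and a constant number of checks after each merge. The total cost is

$$O\big(sk^3\log z+(n/z+s)k^2\big)=O(C).$$

To retrieve inner messages, perform Steps 1, 2 and 4 for the requested edges. □

> 1. Isolate the $O(s)$ nodes of $H$ whose incident edges or potentials will change.
> 2. Run max-product on the quotient tree. Evaluate and normalize Eq. (5) in both directions on each leaving edge.
> 3. Add these messages to the corresponding $h_i$, and subtract the messages of the entering edges. Edit $H$, making each new copy a piece. Update $\Psi$.
> 4. Merge pieces until at most $36n/z$ remain.
> 5. Run max-product on the quotient tree. Report $\Phi$ and $J=\Phi+\Psi$.

Figure 1: **Implicit Tree Block Update Alg.** Inner messages are evaluated only when their edge leaves the tree.

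If all the weight $\rho$ is placed on one node, integer potentials give integer messages, and these stay small. Suppose that $|\theta_{ij}|\le W$. Since $J\le|E|W$, averaging over uniform $\mathbf x$ shows that the differences between the maximum and the mean of each term sum to at most $2|E|W$. Each $f_{ij}$ thus has range at most $2k^2|E|W$, and each normalized message is $O(k^2|E|W)$. For this choice of $\rho$, Theorem 3.2 holds with words of $O(\log(nkW))$ bits.

### 3.1 Cycle Blocks

Sontag & Jaakkola (2009) suggested that cycles should also admit efficient block updates. The LP on one cycle reduces to an optimal mean cycle problem, a connection familiar from the decoding of tail-biting trellises (Feldman, 2003). With the implicit representation, the block can contain both a cycle and a spanning tree.

**Proposition 3.3.** *With the preprocessing of Theorem 3.2, each of the following takes $O(k^3\log n)$ arithmetic and pointer operations: an update after one exchange, and exact minimization of $J$ over all messages on $T\cup\{uv\}$, for any edge $uv\notin T$.*

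*Proof.* In addition to the structure above with $s=1$, keep one top tree on all of $H$. A node potential can be changed once its node is exposed, so maintaining this top tree costs $O(k^3\log n)$ per exchange.

Expose the heads of $u$ and $v$. This gives the joint max-marginal $Q(x_u,x_v)$ of the tree model with the two messages of $uv$ omitted. Call these messages $\alpha(x_u)$ and $\beta(x_v)$. By Eq. (3), it remains to minimize

$$\max_{a,b}\big[Q(a,b)+\alpha(a)+\beta(b)\big]+\max_{a,b}\big[\theta_{uv}(a,b)-\alpha(a)-\beta(b)\big]. \tag{6}$$

Form a bipartite digraph on the labels $a$ of $u$ and $b$ of $v$. Give $a\to b$ weight $Q(a,b)$ and $b\to a$ weight $\theta_{uv}(a,b)$. Let $\gamma$ be the maximum mean weight of a cycle. Summing around such a cycle shows that Eq. (6) is at least $2\gamma$.

After $\gamma$ is subtracted from every arc, there is no positive cycle. Longest paths then give potentials $\pi$ such that $\mathrm{weight}(y\to y')+\pi(y)-\pi(y')\le\gamma$ on every arc. The choice $\alpha(a)=\pi(a)$, $\beta(b)=-\pi(b)$ attains $2\gamma$. Both $\gamma$ and $\pi$ can be found in $O(k^3)$ operations, by the algorithm of Karp (1978) and by Bellman–Ford.

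Store the new messages, and update $h_u$, $h_v$ and $\Psi$. Eq. (5) defines the remaining messages of a block minimizer. □

## 4 Lower Bounds for Binary Models

A lower bound must allow for the freedom in choosing block minimizers, since that choice affects all later tree models. We begin with a construction in which it has no effect.

Take a tree-structured *base model* $\theta_B$ and a list of *switches* $a=1,\dots,P$. Switch $a$ consists of a base node $i_a$ and a function $u_a(x_{i_a})$. Add a path of new nodes $b_0,\dots,b_P$, and join $b_0$ to a base node. All of these edges have zero potential. Together with the base tree, they form $T_0$.

For each $a$, also add an edge $b_ai_a$ with potential $u_a(x_{i_a})$. To *turn on* switch $a$, remove $b_{a-1}b_a$ from the tree and insert $b_ai_a$. This changes only the parent of $b_a$, so the result is again a spanning tree. Switches are never turned off.

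**Lemma 4.1.** *In every run on a schedule that only turns on switches, all normalized outer messages are zero. Hence*

$$\theta^T=\theta_B+\sum_{a\text{ on}}u_a,\qquad \Psi=\sum_{a\text{ off}}\max u_a.$$

*Proof.* We use induction on the updates. The edge $b_ai_a$ of a switch that is off has never been in the tree, so its messages are zero.

By the induction hypothesis, the current tree model does not depend on the labels of $b_0,\dots,b_P$. Every pair of labels on a tree edge $b_{a-1}b_a$ therefore extends to a maximizer of $\theta^T$. After the update, every such pair maximizes the term of that edge, so the term is constant. Its potential is zero, and so both of its messages are constant. Only edges of this kind leave the tree. □

Our first application shows that the implicit representation is necessary.

**Proposition 4.2.** *For every $N\ge2$, there are a binary model on $3N+1$ nodes and a 1-schedule with $2N$ exchanges on which every run makes at least $N(N-1)$ changes to normalized messages.*

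*Proof.* The base is a chain $1,\dots,N$ with potentials $-N[x_p\ne x_{p+1}]$. There are $N$ switches with function $-[x_1=0]$ and $N$ with function $-[x_N=1]$. Turn them on alternately.

When $t$ switches of each kind are on, the all-zero and all-one assignments both maximize $\theta^T$. Each tree term then takes the same value on the two. Sum the terms on node $p$'s side of the edge $(p,p+1)$. All messages cancel except $\delta_{p+1,p}$, and we obtain

$$-t+\delta_{p+1,p}(0)=\delta_{p+1,p}(1).$$

Thus each of these $N-1$ messages changes whenever $t$ increases. □

We next consider arbitrary representations. In the *cell-probe model*, computation is free and only memory accesses are counted. We use the following result of Pătraşcu & Demaine (2006, Theorem 2.1 and Section 5.2). Let $N$ be a power of two, and maintain an array of $N$ integers from $\{0,\dots,N-1\}$ in cells of $\Theta(\log N)$ bits. Then $N$ operations, alternating between random assignments and random prefix-sum queries, require $\Omega(N\log N)$ expected accesses, even with zero-error randomization.

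**Theorem 4.3.** *For infinitely many $n$, there is a binary model on $n$ nodes, with integer potentials of magnitude at most $n$, for which the following holds. Any algorithm that receives a 1-schedule online and reports $J$ after each update of some run needs $\Omega(\log n)$ amortized accesses per update to cells of $\Theta(\log n)$ bits. Zero-error randomization and unlimited preprocessing of the model are allowed.*

*Proof.* Let $W=N^2$. The base is a chain $1,\dots,N+1$ with potentials $-W[x_p=0,\,x_{p+1}=1]$. At each node $p$, provide $N$ copies of each of the switches

$$cx_p\ \ (c\in\mathbb Z,\ |c|<N),\qquad \pm Wx_p,\qquad \pm W(1-x_p).$$

Then $n=\Theta(N^3)$. The model depends only on $N$, so its preprocessing can be built into a cell-probe algorithm.

We simulate $N$ operations on an array $A$, initially zero, using the $t$th copies for the $t$th operation. Between operations, the switches that are on sum to $\sum_pA[p]x_p$. To assign $A[p]$, look up its old value in an ordinary array and turn on the switch that adds the difference.

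To query the prefix ending at $p$, turn on $-W(1-x_p)$ and $-Wx_{p+1}$. The only base assignment without a penalty has ones exactly at $1,\dots,p$. Every other assignment has negative value, so $\Phi=\sum_{i\le p}A[i]$. By Lemma 4.1, $\Psi$ can be tracked with $O(1)$ accesses per update, and we recover $\Phi$ from $J$. Then turn on the two opposite switches to cancel the penalties.

Each array operation uses at most four updates and $O(1)$ other accesses. The cited bound gives the result. □

Together with the integer version of Theorem 3.2, this shows that a single-exchange update in binary models with polynomially bounded integer potentials has complexity $\Theta(\log n)$.

## 5 A Matching Bound for Max-Plus Programs

We now account for the dependence on $k$ and $s$ as well, in the usual circuit model of dynamic programming.

**Definition 5.1.** *Fix a graph and a schedule. A* max-plus program *is a straight-line program whose gates take the maximum or the sum of two earlier values. Its inputs are the entries of $\theta$, constants in $\mathbb R\cup\{-\infty\}$, and the entries and negated entries of the normalized outer messages at every update of a run. The run may depend on $\theta$ in any way. For every real $\theta$, the program must output the values $\Phi_1,\dots,\Phi_R$ of that run. Its* cost *is the number of gates reachable from the potentials of edges outside $T_0$.*

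Forming outer messages is thus free, as is all max-plus preprocessing of $T_0$. The control flow of Figure 1 depends only on the schedule. Given the outer messages, its computation of the $\Phi_t$ is a max-plus program of cost $O(RC)$.

**Theorem 5.2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be a power of two, and let $k\ge2$ and $1\le s\le N$. There are a planar graph of maximum degree three on $n=2N+1$ nodes and an $s$-schedule with $R=\lfloor N/s\rfloor$ for which every max-plus program costs at least $cRC$.*

Cubic lower bounds for one max-plus matrix product go back to Kerr (1970), and logarithmic semigroup bounds for offline partial sums to Hampapuram & Fredman (1998). Here the two costs must be shown to multiply, although gates may be shared among all updates. We count assignments passing through a gate, following Jerrum & Snir (1982); see also Jukna (2015). The additional step is to bound the length of time for which a gate remains useful. For this we use the bit-reversal order, a standard hard sequence for data structures.

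### 5.1 The Instance

The base is a chain $0,\dots,N-1$ with arbitrary edge potentials $A_p$. Each node $p$ has one switch with an arbitrary function $u_p$. List the switches in chain order and attach $b_0$ to node $0$. The resulting graph is a ladder with one extra node.

Each update turns on the next $s$ switches in bit-reversal order. That is, the $j$th switch, counting from zero, is at the position obtained by reversing the $\log_2N$ bits of $j$. This order has two properties that we need.

First, the even positions come first. Call a time $t\le R$ *late* if $ts\ge N/2$. There are at least $N/(4s)$ late times, and at each of them all even switches are on.

Second, suppose that $D\ge1$ consecutive terms of the order avoid the interior of a subpath with $L$ edges. Then

$$L<4N/D. \tag{7}$$

To see this, let $2^j\le D<2^{j+1}$. Any $2^j$ consecutive indices take all values in their lowest $j$ bits. Their reversals therefore meet every aligned interval of $N/2^j$ positions. Any $2N/2^j-1$ consecutive positions contain such an interval, so $L<2N/2^j<4N/D$.

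By Lemma 4.1, all message inputs to the program are zero on these instances, and it computes

$$\Phi_t=\max_{\mathbf x}\Big[\sum_{p=0}^{N-2}A_p(x_p,x_{p+1})+\sum_{p\text{ on at }t}u_p(x_p)\Big]=\max_{\mathbf x}\langle\chi_t(\mathbf x),y\rangle.$$

Here $\mathbf x$ labels the chain, $y$ lists the entries of all the $A_p$ and $u_p$, and $\chi_t(\mathbf x)$ is a 0/1 vector.

### 5.2 Reuse of a Gate

Associate a finite set $\mathcal M(g)$ of nonnegative integer vectors with each input and gate $g$. An entry of $y$ has its unit vector, a real constant has the zero vector, and $-\infty$ has the empty set. A maximum gate takes the union of the sets of its inputs. A sum gate takes all pairwise sums. Then $g$ computes $\max_{\alpha\in\mathcal M(g)}(c_\alpha+\langle\alpha,y\rangle)$ for some real constants $c_\alpha$.

Replacing $y$ by $\tau y$ and letting $\tau\to\infty$ shows that the set at output $t$ has the same convex hull as $\{\chi_t(\mathbf x)\}_{\mathbf x}$. Each $\chi_t(\mathbf x)$ is a vertex of this hull, which contains no other integer points. The two sets are therefore equal.

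For each late $t$ and each $\mathbf x$, fix a *derivation* of $\chi_t(\mathbf x)$. This is a tree that starts at the output, follows one input of each maximum gate and both inputs of each sum gate, and has leaves whose vectors add up to $\chi_t(\mathbf x)$. We say that $(t,\mathbf x)$ *uses* the gates and inputs in this tree. Replacing the vector derived at $g$ by any other member of $\mathcal M(g)$ must give some $\chi_t(\mathbf x')$. This has two consequences.

First, all members of $\mathcal M(g)$ select one entry from each of the same set $S(g)$ of tables $A_p$ and $u_p$. In particular, a gate with $S(g)\ne\emptyset$ occurs at most once in a derivation. We regard $S(g)$ as a set of edges and switches, and let $r(g)$ be its number of edges.

Second, suppose that $g$ is used at time $t$. Say that $g$ *cuts* node $p$ at that time if, among the tables in $\Phi_t$ that involve $p$, one is in $S(g)$ and another is not. The table outside $S(g)$ fixes the label of $p$ during the replacement. All members of $\mathcal M(g)$ therefore give $p$ the same label.

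Call $p$ *pinned* at a sum gate $g$ if it is cut by $g$, or by an input of $g$, at some late time when $g$ is used. All pairs $(t,\mathbf x)$ that use $g$ agree on the label of a pinned node. Let $q(g)$ be the number of pinned nodes, and define

$$\varphi(r)=\min\Big(1,\frac{sr}{N}\Big),\qquad \omega(g)=\frac{k^{q(g)}}{q(g)+1}\,\varphi(r(g)).$$

**Lemma 5.3.** *A used sum gate $g$ with $r(g)\ge1$ is used by at most $5k^N/\omega(g)$ pairs $(t,\mathbf x)$.*

*Proof.* Write $q=q(g)$ and $r=r(g)$. Let $t_0$ and $t_1$ be the first and last late times at which $g$ is used. At each time, at most $k^{N-q}$ assignments use it.

The pinned nodes divide the chain into at most $q+1$ subpaths. The edges of each subpath lie either all inside or all outside $S(g)$. Hence some subpath inside $S(g)$ has at least $r/(q+1)$ edges and no pinned interior node.

A switch turned on after $t_0$ is not in $S(g)$. If it were interior to this subpath and on by time $t_1$, its node would be cut at $t_1$ and hence pinned. Thus $(t_1-t_0)s$ consecutive terms of the order avoid the interior. By Eq. (7), or trivially if $t_1=t_0$,

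$$t_1-t_0+1\le1+\frac{4N(q+1)}{sr}\le\frac{5(q+1)}{\varphi(r)}.$$

Multiplying by $k^{N-q}$ gives the claim. □

### 5.3 The Weight of a Derivation

Call a used sum gate *charged* if $S(g)$ contains both an edge and a switch. Every charged gate counts toward the cost. We will show that the charged gates of any one derivation have large total weight $\omega$.

From a derivation, form a full binary tree $B$ as follows. Its leaves are the $N-1$ edges of the chain. Its internal nodes are the sum gates that have edges under both inputs, with ancestry inherited from the derivation. To each non-root internal node $v$ with $r(v)\ge6$, assign the value

$$\mathrm{val}(v)=k^{d(v)}\varphi(r(v)).$$

Here $d(v)=3$ if $S(v)$ contains neither end edge of the chain, and $d(v)=2$ otherwise. All other nodes have value zero.

**Lemma 5.4.** *In every derivation, $\sum_{v\in B}\mathrm{val}(v)\le28\sum_{g\text{ charged}}\omega(g)$.*

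*Proof.* A non-root internal node $v$ divides the edges into three nonempty classes: those under each of its two inputs, and the rest. Along the chain, the class changes at least twice. It changes at least three times if both end edges belong to the rest. Each change occurs at a different pinned node, so $q(v)\ge d(v)$. Since $k^q/(q+1)$ is nondecreasing in $q$, a charged $v$ satisfies $\mathrm{val}(v)\le4\omega(v)$.

Assign each uncharged $v$ of positive value to its lowest ancestor $g$ in the derivation whose set $S(g)$ contains a switch. This $g$ is a charged sum gate. All nodes assigned to it lie at or below its one input $g'$ that contains no switch. There are fewer than $r(g')$ of them, and $r(g')\ge6$.

Every edge has an even endpoint, so the edges in $S(g')$ touch at least $r(g')/2$ even nodes. The switches of these nodes are on and lie outside $S(g')$, so the nodes are pinned at $g$. Thus $q=q(g)\ge r(g')/2\ge3$. The total value assigned to $g$ is at most

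$$2qk^3\varphi(r(g))=2q(q+1)k^{3-q}\,\omega(g)\le24\,\omega(g).$$

Adding the two contributions proves the lemma. □

The next lemma expresses the choice open to any program. It can sweep inward from the ends of the chain in many steps, or it can first combine long interior stretches.

**Lemma 5.5.** *Let $\lambda=N/(sk)$. For $N\ge N_0$, every derivation satisfies $\sum_{v\in B}\mathrm{val}(v)=\Omega(sk^3\log(1+\lambda))$, with an absolute constant.*

*Proof.* Put $\ell=12\lceil\sqrt\lambda\,\rceil$. Since $k\ge2$ and $s\le N$, we have $\ell\le12N/s$. For sufficiently large $N_0$, we also have $\ell\le N/40$.

A *branch* is a maximal rooted subtree of $B$ that contains neither end edge. The branches partition the other $N-3$ leaves. Their parents are distinct and lie on the two paths from the end edges to the root. Call a branch *small* if it has fewer than $\ell$ leaves, and *large* otherwise.

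**Small branches hold at least half of these leaves.** The small branches attached to one of the two paths then hold at least $N/5$ leaves. Discard the lowest of them until the discarded branches first hold at least $N/10$ leaves. Also discard the branch attached to the root, if there is one. At least $N/10-2\ell\ge N/20$ leaves remain, in at least $N/(20\ell)$ branches.

The parent of each remaining branch is a non-root node with at least $N/10$ leaves below it. Its value is at least $k^2/10$. The total value is therefore at least

$$\frac{k^2N}{200\,\ell}=\frac{sk^3\lambda}{2400\lceil\sqrt\lambda\,\rceil}\ge\frac{sk^3\ln(1+\lambda)}{4800},$$

where we used $\ln(1+\lambda)\le\min(\lambda,\sqrt\lambda)$.

**Large branches hold at least half of these leaves.** Consider a branch with $r\ge\ell$ leaves and an integer $j$ with $6\le j\le\ell$. Suppose that $a\ge1$ of its nodes have at least $j$ leaves below them. Removing these nodes leaves $a+1$ subtrees, each with fewer than $j$ leaves. Hence $a\ge r/(2j)$. Summing over $j$, the nodes of this branch satisfy

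$$\sum_{v:\,r(v)\ge6}\min(\ell,r(v))\ \ge\ \sum_{j=6}^{\ell}\frac r{2j}\ \ge\ \frac r2\ln\frac\ell6\ \ge\ \frac r4\ln(1+\lambda).$$

All of these nodes have $d(v)=3$. Moreover, $\ell\le12N/s$ implies $\varphi(r(v))\ge s\min(\ell,r(v))/(12N)$. Summing over the large branches gives total value at least

$$\frac{N-3}{96N}\,sk^3\ln(1+\lambda).\qquad\square$$

*Proof of Theorem 5.2.* Sum $\omega(g)$ over all late $t$, all $\mathbf x$, and all charged gates $g$ used by $(t,\mathbf x)$. By Lemma 5.3, this sum is at most $5k^N$ times the cost of the program. By Lemmas 5.4 and 5.5, it is at least

$$\frac N{4s}\cdot k^N\cdot\Omega\big(sk^3\log(1+\lambda)\big).$$

Since $R\le N/s$ and $n\le3N$, the cost is $\Omega(RC)$. □

The proof uses only the values $\Phi_t$. It therefore gives the same max-plus lower bound for adaptive inference, when the MAP value of a chain is required after each batch of $s$ new node potentials.

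## 6 Conclusion

We have shown that a spanning tree block update can be performed without visiting most of the tree. With $s$ exchanged edges, its cost for max-plus programs is $\Theta(sk^3\log(1+n/(sk)))$. For binary models with polynomially bounded integer potentials and single exchanges, the cost is $\Theta(\log n)$ for arbitrary online algorithms with logarithmic word size.

Several questions remain. Our lower bound in $k$ does not apply to algorithms outside the max-plus model, such as those based on faster min-plus multiplication (Williams, 2018). Our upper bound covers the max-product update of Sontag and Jaakkola, but not their sequential update with an arbitrary root. Finally, tree schedules have so far been designed on the assumption that every spanning tree costs the same. It would be useful to know which schedules decrease the dual objective most per exchanged edge.
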